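# Trading Samples for Sparsity: Tight Sample-Size-Independent Bounds for Nonconvex Sparse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to match the best $k^*$-sparse model in dimension $d$ within $\epsilon$ when the output may have $k\ge 2k^*$ nonzeros. We assume that the average loss is restricted strongly convex and smooth, with modulus $\rho$ and condition number $\kappa$, and that the stochastic gradients have variance at most $\sigma^2$. No smoothness bound is placed on the individual losses.

Let $q=\lfloor k/k^*\rfloor$, let $d\ge\kappa^4k^*$, and let $\epsilon$ be sufficiently small. When $q$ is below a small multiple of $\kappa$, the optimal number of samples is
$$\Theta\Big(\frac{\sigma^2}{\rho\epsilon}\Big(1+\frac{k^*\log(d/k^*)}{q}\Big)\Big)$$
if the individual losses are convex. If they may be nonconvex, the denominator $q$ becomes $\log q$. When $q$ is above a large multiple of $\kappa$, the answer is $\Theta(\sigma^2/(\rho\epsilon))$. The lower bounds allow unlimited computation, so a sparsity relaxation of order $\kappa$ is statistically necessary for dimension-free guarantees. The upper bounds use a new form of variance reduction and take time exponential in $k$.

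The same mechanism gives the minimax risk of combining at most $q$ out of $M$ models under convex Lipschitz losses. In particular, $O(\log M)$ models suffice for the dimension-free rate at every sample size.

## Introduction

We study the sparsity-constrained empirical risk minimization problem
$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{z=1}^n f_z(x)\quad\text{subject to}\quad\|x\|_0\le k^*. \tag{1}$$
Let $x^*$ be a solution. Since the problem is NP-hard (Natarajan 1995), an algorithm is usually given a larger budget $k$ and asked for a $k$-sparse $x$ with $f(x)\le f(x^*)+\epsilon$.

For massive data, the cost should not grow with $n$. The hybrid stochastic gradient hard thresholding method HSG-HT (Zhou, Yuan, and Feng 2018) has this property. So does the stochastically controlled method SCSG-HT (Liang et al. 2020), which is our starting point. Their stated costs are roughly $1/\epsilon$, with no dependence on $n$ or $d$, but both analyses need $k$ to be at least of order $\kappa^2k^*$.

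Classical model selection works with a budget of order $k^*$ but pays a factor $k^*\log(d/k^*)$ in samples. This leaves two questions. Is the large budget only the price of a fast algorithm? How many samples does each additional variable save?

We answer both under the assumption stated by Liang et al. (2020). Table 1 summarizes the answer.

**Table 1:** Number of samples used, where $q=\lfloor k/k^*\rfloor$, $H=k^*\log(e\kappa d/k^*)$, and $c_0,C_0$ are universal constants. The last three rows assume Assumption 1, $d\ge\kappa^4k^*$ and sufficiently small $\epsilon$. Their lower bounds hold for all algorithms.

| Method | Reference | Budget | Samples |
|---|---|---|---|
| HSG-HT¹ | Zhou, Yuan, and Feng 2018 | $q=\Omega(\kappa^2)$ | $O(\frac{\kappa}{\rho\epsilon})$ |
| SCSG-HT¹ ² | Liang et al. 2020 | $q=\Omega(\kappa^2)$ | $O(\frac\kappa\epsilon\log\frac1\epsilon)$ |
| SMVR, convex $f_z$ | This paper | $2\le q\le c_0\kappa$ | $\Theta(\frac{\sigma^2}{\rho\epsilon}(1+\frac Hq))$ |
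| SMVR, general $f_z$ | This paper | $2\le q\le c_0\kappa$ | $\Theta(\frac{\sigma^2}{\rho\epsilon}(1+\frac H{\log q}))$ |
| SMVR, either class | This paper | $q\ge C_0\kappa$ | $\Theta(\frac{\sigma^2}{\rho\epsilon})$ |

¹ The variance is treated as a constant. ² Stated for the parameter error, up to a residual term.

Our **main contributions** are the following.

- We propose sparse mixture variance reduction (SMVR). It scores each candidate model inside a random average of $q$ models. This reduces the variance of the nonlinear part of the noise by a factor $q$, and only that part pays for the number of candidates.
- We prove matching lower bounds in the ranges of Table 1. For $2\le q\le c_0\kappa$, no amount of computation gives a dimension-free guarantee. The budget saves samples at a linear rate for convex losses, but only at a logarithmic rate for general losses.
- We settle sparse aggregation for convex Lipschitz losses, without smoothness or strong convexity. The dimension-free rate $1/\sqrt N$ from $N$ samples requires averaging only $O(\min\{N,\log M\})$ of the $M$ candidates. The classical sampling argument needs order $N$ of them.

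These are results about samples. SMVR enumerates supports and is not a practical replacement for hard thresholding.

## Related Work

**Hard thresholding methods** reach $f(x^*)+\epsilon$ with $k=O(\kappa^2k^*)$, using full gradients (Jain, Tewari, and Kar 2014) or growing batches (Zhou, Yuan, and Feng 2018; de Vazelhes, Yuan, and Gu 2025). With full gradients, other thresholding rules (Liu and Barber 2020) and adaptive regularization (Axiotis and Sviridenko 2022) reduce the budget to $O(\kappa k^*)$. Under a small-set expansion hypothesis, no fixed smaller power of $\kappa$ is achievable in polynomial time (Lin, Mirrokni, and Woodruff 2026). Our barrier has the same location, but it is unconditional and concerns samples.

**Aggregation methods** compete with the best of $M$ models at a cost proportional to $\log M$ (Tsybakov 2003). For the squared loss, combining two models already gives the optimal fast rate (Audibert 2007; Gaïffas and Lecué 2011). We show that, when gradient noise is bounded in Euclidean norm, further models reduce the factor $\log M$ itself.

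**Stochastic convex optimization** has dimension-free rates even when uniform convergence fails (Shalev-Shwartz et al. 2009; Feldman 2016). Its output can be sparsified by Maurey's sampling argument (Pisier 1981; Shalev-Shwartz, Srebro, and Zhang 2010). The last row of Table 1 follows that idea and is included for completeness. In general, however, sampling adds an error that does not shrink with more data.

We use several known tools: optimistic regularized learning (Rakhlin and Sridharan 2013), sums of regularizers (Bubeck, Cohen, and Li 2018), second-order bounds for exponential weights (Cesa-Bianchi, Mansour, and Stoltz 2007), and Hoeffding's (1948) projection. Our convex hard instance borrows from Shalev-Shwartz et al. (2009) and Feldman (2016) the idea of penalizing a random half of the candidates.

## Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. Logarithms are natural. The symbols $\lesssim$, $\gtrsim$ and $\Theta$ hide universal constants only. We put
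$$q=\lfloor k/k^*\rfloor,\qquad H=k^*\log(e\kappa d/k^*).$$

**Definition 1.** An incremental first-order oracle (IFO) call at $(z,x)$ reveals $f_z(x)$ and $\nabla f_z(x)$. An algorithm *uses $N$ samples* if its calls involve at most $N$ distinct indices $z$. It may choose them adaptively and make any number of calls on each.

**Definition 2.** A *dictionary* is a finite set $V\subset\mathbb R^d$. For a distribution $\mu$ on $V$, let $m(\mu)$ be its mean. A *$\mu$-mixture* is the average of $q$ independent draws from $\mu$. We write $F(\mu)$ for the expected value of $f$ at a $\mu$-mixture.

If the points of $V$ are $k^*$-sparse, every mixture is $k$-sparse.

## The Proposed SMVR Method

The constants $\rho,L,\sigma,R$ are those of Assumption 1 below, and $\kappa=L/\rho$.

**The estimator.** Given a distribution $\mu$ on $V$, draw the following independently:

- a uniform index $z$;
- a $\mu$-mixture $y'$;
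- vectors $w_1,\dots,w_q$, each the sum of $q-1$ independent draws from $\mu$.

For $v\in V$, put $y_l(v)=(v+w_l)/q$ and
$$\begin{aligned}
g(v)&=\frac1q\sum_{l=1}^q\nabla f_z(y_l(v)),\qquad \bar g=E_{v\sim\mu}\,g(v),\\
a(v)&=E_{v'\sim\mu}\langle g(v)-g(v'),\,v-v'\rangle,\\
b(v)&=\frac1q\sum_{l=1}^q\big[f_z(y_l(v))-f_z(y')-\langle\nabla f_z(y_l(v)),\,y_l(v)-y'\rangle\big].
\end{aligned}\tag{2}$$
The score of $v$ consists of a linear part $\langle\bar g,v\rangle$ and a remainder $r(v)=a(v)+b(v)$.

**The inner loop.** Suppose that $V$ has diameter at most $D$ and that $\log|V|\le5H$. Fix $v_0\in V$ and define
$$\Psi(\mu)=\frac1\eta\sum_{v}\mu(v)\log\mu(v)+\frac{\|m(\mu)-v_0\|^2}{2\gamma}.$$
The Euclidean term controls the noise in the linear part, and the entropy controls the remainder. There are three options.

- **Option I** (convex losses): $\psi=q$ and $\lambda=1$.
- **Option II** (general losses): $\psi=\log q$ and $\lambda=\frac12\log q$.
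- **Option III** (large budgets): $\psi=H$, and the remainder is discarded.

For a loop of length $T$, we set
$$\Gamma^2=\sigma^2+(q+H)L^2D^2,\qquad \gamma=\frac{D}{\Gamma\sqrt T},\qquad \eta=\frac1{\Gamma D}\sqrt{\frac{H\psi}T}.$$

> **Algorithm 1: Inner$(V,D,T)$**
>
> 1. Draw an index $z_0$.
> 2. For $t=1,\dots,T$:
>    - Let $\mu_t$ minimize $\Psi(\mu)+E_{v\sim\mu}\big[\langle\nabla f_{z_{t-1}}(v_0),v\rangle+\sum_{i<t}\ell_i(v)\big]$.
>    - Compute (2) with $\mu=\mu_t$ and a fresh index $z_t$.
>    - (Options I, II) Set $\ell_t(v)=\langle\bar g,v\rangle+\max\{r(v),-\lambda/\eta\}$.
>    - (Option III) Set $\ell_t(v)=\langle\bar g,v\rangle$.
> 3. Return $\bar m=\frac1T\sum_tm(\mu_t)$ and the law $\pi$ of a $\mu_t$-mixture with $t$ uniform in $\{1,\dots,T\}$.

Each step uses one sample, $O(q|V|)$ IFO calls, and one convex program in $|V|$ variables.

**The outer loop.** Let $C_0=2^{13}$. If $q\ge C_0\kappa$, we reduce $q$ to $\lceil C_0\kappa\rceil$ and use Option III. Otherwise we use Option I or II. Enlarging $R$ if needed, assume $\rho R^2\ge64\epsilon$.

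Put $R_j=2^{-j}R$ and $\tau_j=\rho R_j^2/256$. Let $J$ be the first $j\ge0$ with $4\tau_j\le\epsilon$. For a large universal constant $C$, set
$$T_j=\Big\lceil C(J-j+1)^4\Big(\frac{\sigma^2(1+H/\psi)}{\rho^2R_j^2}+\kappa^3H^2\Big)\Big\rceil.$$

Given a center $\tilde x^{(j)}$, the dictionary $V_j$ is built as follows. For each support $S$ of size $k^*$, take a smallest $R_j/(16\sqrt\kappa)$-net of
$$\{v:\ \mathrm{supp}(v)\subseteq S,\ \|v-\tilde x^{(j)}\|\le R_j\}$$
with points in that set. Let $V_j$ be the union of these nets. The volume bound gives $|V_j|\le\binom d{k^*}(48\sqrt\kappa)^{k^*}\le e^{5H}$.

> **Algorithm 2: SMVR**
>
> 1. Set $\tilde x^{(0)}=0$.
> 2. For $j=0,\dots,J$, stopping early if $V_j$ is empty:
>    - Obtain $(\bar m,\pi)$ from Inner$(V_j,2R_j,T_j)$ and set $\tilde x^{(j+1)}=\bar m$.
>    - Let $\hat f$ be the average of $T_j$ fresh losses.
>    - Draw $x^{(j)}=y$ with probability proportional to $\pi(y)\,(E_\pi\hat f+\tau_j/2-\hat f(y))_+$.
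> 3. Let $\hat x$ be the last $x^{(j)}$ produced.
> 4. For each earlier $j$, in decreasing order:
>    - Let $\hat f$ be the average of $T_j$ fresh losses.
>    - If $\hat f(x^{(j)})<\hat f(\hat x)-\tau_j$, set $\hat x=x^{(j)}$.
> 5. Return $\hat x$.

## Theoretical Analysis

We adopt the assumption of Liang et al. (2020), together with a known radius. We take the losses to be continuously differentiable.

**Assumption 1.** We have $\|x^*\|\le R$, and the following hold.

(i) Whenever $\|x-x'\|_0\le2k+k^*$,
$$\frac\rho2\|x-x'\|^2\le f(x)-f(x')-\langle\nabla f(x'),x-x'\rangle\le\frac L2\|x-x'\|^2.$$

(ii) For every $x$, $E_z\|\nabla f_z(x)-\nabla f(x)\|^2\le\sigma^2$.

Let $N_{\rm gen}(\epsilon)$ be the least $N$ for which some algorithm using $N$ samples returns a $k$-sparse $\hat x$ with
$$P\big(f(\hat x)\le f(x^*)+\epsilon\big)\ge3/4$$
for every $n$ and every instance satisfying Assumption 1. Define $N_{\rm cvx}(\epsilon)$ in the same way for instances in which every $f_z$ is convex.

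**Theorem 1.** *Let $k\ge2k^*$ and let Assumption 1 hold. With probability at least $3/4$, SMVR returns a $k$-sparse $\hat x$ with $f(\hat x)\le f(x^*)+\epsilon$. The number of samples it uses is*
$$O\Big(\frac{\sigma^2}{\rho\epsilon}\,\Phi+\kappa^3H^2\log^5\Big(2+\frac{\rho R^2}\epsilon\Big)\Big).$$
*Here $\Phi=1$ if $q\ge C_0\kappa$. Otherwise, $\Phi=1+H/q$ for convex losses and $\Phi=1+H/\log q$ for general losses.*

**Theorem 2.** *There is a universal $c_0>0$ with the following property. If*
$$2\le q\le c_0\kappa,\qquad d\ge (q/c_0)^4k^*,\qquad \epsilon\le c_0\min\Big\{\rho R^2,\frac{\sigma^2}{\rho q}\Big\},$$
*then*
$$N_{\rm cvx}(\epsilon)\gtrsim\frac{\sigma^2}{\rho\epsilon}\cdot\frac{k^*\log(d/k^*)}q,\qquad N_{\rm gen}(\epsilon)\gtrsim\frac{\sigma^2}{\rho\epsilon}\cdot\frac{k^*\log(d/k^*)}{\log q}.$$
*Under the condition on $\epsilon$ alone, both quantities are $\gtrsim\sigma^2/(\rho\epsilon)$.*

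The second term in Theorem 1 is negligible as $\epsilon\to0$. Also, if $d\ge\kappa^4k^*$ and $2\le q\le c_0\kappa$, then $H=\Theta(k^*\log(d/k^*))$. The two theorems therefore match.

**Corollary 2.1.** *Let $d\ge\kappa^4k^*$ and $\sigma>0$, and let $\epsilon$ be sufficiently small in terms of the other parameters. If $2\le q\le c_0\kappa$, then*
$$N_{\rm cvx}(\epsilon)=\Theta\Big(\frac{\sigma^2}{\rho\epsilon}\Big(1+\frac Hq\Big)\Big),\qquad N_{\rm gen}(\epsilon)=\Theta\Big(\frac{\sigma^2}{\rho\epsilon}\Big(1+\frac H{\log q}\Big)\Big).$$
*If $q\ge C_0\kappa$, both are $\Theta(\sigma^2/(\rho\epsilon))$.*

In this regime, convex losses attain the rate of unconstrained optimization at a budget of order
$$k^*\min\{\kappa,\ k^*\log(d/k^*)\},$$
and no smaller order suffices. This budget can be far below $\kappa k^*$.

**Remark 1.** The condition on $\epsilon$ in Theorem 2 does not involve $d$. For fixed $k^*$, $k$, $\kappa$ and $\epsilon$ in its range, the number of samples, and hence of IFO calls, is unbounded in $d$.

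The hard objectives are globally smooth and strongly convex. Their individual losses have smoothness constants that grow as $\epsilon\to0$, which Assumption 1 permits. We claim no dimension-dependent lower bound when every $f_z$ is $L$-smooth.

Our last result needs neither smoothness nor strong convexity. A learner is given a dictionary $V$ of $M$ points with diameter at most $D$. It observes $N$ i.i.d. convex $G$-Lipschitz losses with mean $f$, and returns a convex combination $\hat x$ of at most $q$ points of $V$. Let $\mathcal R(M,N,q)$ be the minimax value of $Ef(\hat x)-\min_Vf$ for the worst dictionary in any dimension.

**Theorem 3.** *For all $M\ge2$, $N\ge1$ and $q\ge1$,*
$$\mathcal R(M,N,q)=\Theta\bigg(\frac{GD}{\sqrt N}+\frac{GD}{\sqrt q}\min\Big\{1,\sqrt{\frac{\log M}N}\Big\}\bigg).$$

The classical arguments give either the sampling error $1/\sqrt q$ or the selection error $\sqrt{\log M/N}$. Theorem 3 shows that their product is achievable.

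## Proofs of the Upper Bounds

We treat two settings together and write $f_z=f^\circ+h_z$.

- Under Assumption 1, take $f^\circ=f$.
- In the setting of Theorem 3, take $f^\circ=0$, $\rho=L=0$, $\sigma=G$ and $H=\log M$, and use Option I. Here $\nabla f_z$ is a fixed choice of subgradient, and $\nabla f=E_z\nabla f_z$.

In both settings,
$$E_z\|\nabla h_z(x)\|^2\le\sigma^2,\qquad E_z\big(h_z(x)-h_z(x')\big)^2\le\sigma^2\|x-x'\|^2. \tag{3}$$
The second inequality follows by integrating the gradient along a segment, or directly from the Lipschitz property.

We first identify what (2) estimates. Fix $\mu$, write $m=m(\mu)$, and define
$$\phi(v)=E\big[f(y)+\langle\nabla f(y),v-y\rangle\big],\qquad y=y_1(v).$$

**Lemma 4.** *We have $E_{v\sim\mu}\phi(v)=F(\mu)$, and $\phi(v)\le f(v)-\frac\rho8\|m-v\|^2$ for every $v\in V$. Moreover, $E[\langle\bar g,v\rangle+r(v)]-\phi(v)$ does not depend on $v$.*

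*Proof.* If $y$ is the average of i.i.d. points $v_1,\dots,v_q$, exchangeability gives $E\langle\nabla f(y),v_1-y\rangle=0$. This proves the first claim.

Restricted strong convexity gives $\phi(v)\le f(v)-\frac\rho2E\|y-v\|^2$. We have $Ey-v=(1-1/q)(m-v)$, and $q\ge2$ whenever $\rho>0$. Jensen's inequality proves the second claim.

Expanding $a(v)$ shows that $\langle\bar g,v\rangle+a(v)-\langle g(v),v-m\rangle$ does not depend on $v$. Since $y'$ is independent with mean $m$,
$$E[\langle g(v),v-m\rangle+b(v)]=\phi(v)-F(\mu).$$
This proves the last claim. ∎

The quantities in (2) are linear in $f_z$. We mark the parts coming from $f^\circ$ and $h_z$ by the superscripts $\circ$ and $h$. Part (b) of the next lemma is the variance reduction.

**Lemma 5.** *For every $v\in V$, the following hold.*

(a) $E\|\bar g^h\|^2\le\sigma^2$, $\ E\,b^h(v)^2\le4\sigma^2D^2/q$, *and* $E\,a^h(v)^2\le4\sigma^2D^2$.

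(b) $E\,E_{v'\sim\mu}\,a^h(v')^2\le6\sigma^2D^2/q$.

(c) $|r^\circ(v)|\le LD^2$, $\ |Er^\circ(v)|\le LD^2/q$, *and* $|\langle\bar g^\circ-\nabla f^\circ(v_0),v-v_0\rangle|\le LD^2$.

(d) *If $f_z$ is convex, then $a(v)\ge0$.*

*Proof.* (a) The vector $q(y_l(v)-y')$ is a sum of $q$ independent vectors of norm at most $D$, and all but one of them are centered. Hence
$$E\|y_l(v)-y'\|^2\le D^2/q. \tag{4}$$
Also,
$$a^h(v)^2\le D^2E_{v'\sim\mu}\|g^h(v)-g^h(v')\|^2. \tag{5}$$
The three bounds follow from (3), (4), (5) and Jensen's inequality.

(b) Fix $z$. Let $\xi=\nabla h_z(y)$, where $y$ averages i.i.d. points $v_1,\dots,v_q\sim\mu$. The vectors $E[\xi\mid v_i]-E\xi$ are projections of $\xi$ onto $q$ mutually orthogonal subspaces of $L^2$, and they have equal norms. By Bessel's inequality,
$$E\big\|E[\xi\mid v_1]-E\xi\big\|^2\le E\|\xi\|^2/q.$$
Given independent $v,v'\sim\mu$, the difference $g^h(v)-g^h(v')$ is an average of $q$ i.i.d. terms. Averaged over $v$ and $v'$, its squared conditional mean is at most $2E\|\xi\|^2/q$, and its conditional variance is at most $4E\|\xi\|^2/q$. Now apply (5) and average over $z$.

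(c) Only the case $f^\circ=f$ needs proof. Assumption 1(i) and the identity $y_l(v)-y_l(v')=(v-v')/q$ give $0\le a^\circ(v)\le LD^2/q$. Each summand of $b^\circ(v)$ lies in $[-\frac L2\|y_l(v)-y'\|^2,0]$. Together with (4), this gives the first two bounds.

For the third, the points $y_l(v)$, $v'$ and $v_0$, for any $v,v'\in V$, lie in a coordinate subspace of dimension at most $k+2k^*$. The restriction of $f$ to this subspace is convex and $L$-smooth, so its gradient is $L$-Lipschitz.

(d) This is monotonicity of $\nabla f_z$ at the pair $y_l(v),y_l(v')$. ∎

The next lemma is deterministic. Write $\ell(\mu)=E_{v\sim\mu}\ell(v)$ and $p_t(v)=\langle\nabla f_{z_{t-1}}(v_0),v\rangle$.

**Lemma 6.** *Suppose that $\ell_t(v)-p_t(v)=\langle\zeta_t,v\rangle+\omega_t(v)$ up to a constant, where $\eta\omega_t\ge-\Lambda$ and $\Lambda\ge0$. Then, for every $v^*\in V$,*
$$\sum_{t=1}^T\big(\ell_t(\mu_t)-\ell_t(v^*)\big)\le\frac{5H}\eta+\frac{D^2}{2\gamma}+\sum_{t=1}^T\Big(\frac\gamma2\|\zeta_t\|^2+\frac{\eta e^\Lambda}2E_{\mu_t}\omega_t^2\Big).$$

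*Proof.* Let $U_t=\min_\nu\{\Psi(\nu)+\sum_{i\le t}\ell_i(\nu)\}$. The Bregman divergence of $\Psi$ is
$$B(\nu,\mu)=\frac{\mathrm{KL}(\nu\|\mu)}\eta+\frac{\|m(\nu)-m(\mu)\|^2}{2\gamma}.$$
By optimality of $\mu_t$, every $\nu$ satisfies
$$\Psi(\nu)+\sum_{i<t}\ell_i(\nu)+p_t(\nu)\ge U_{t-1}+p_t(\mu_t)+B(\nu,\mu_t).$$
Adding $(\ell_t-p_t)(\nu)$ and minimizing over $\nu$ gives
$$\ell_t(\mu_t)-(U_t-U_{t-1})\le\max_\nu\big\{(\ell_t-p_t)(\mu_t)-(\ell_t-p_t)(\nu)-B(\nu,\mu_t)\big\}.$$

We maximize the Euclidean and entropic parts separately. The first is at most $\gamma\|\zeta_t\|^2/2$. The second equals
$$E_{\mu_t}\omega_t+\eta^{-1}\log E_{\mu_t}e^{-\eta\omega_t},$$
which is at most $\frac{\eta e^\Lambda}2E_{\mu_t}\omega_t^2$ because $e^{-u}\le1-u+e^\Lambda u^2/2$ for $u\ge-\Lambda$.

Finally, sum over $t$ and use $U_0\ge-5H/\eta$ and $U_T\le D^2/(2\gamma)+\sum_t\ell_t(v^*)$. ∎

**Lemma 7.** *Suppose that $T\ge H$ or $L=0$. For each fixed $v^*\in V$, the output of Algorithm 1 satisfies*
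$$E_\pi f-f(v^*)+\frac\rho8\|\bar m-v^*\|^2\le Z+\mathbb I(\text{Option III})\frac{2LD^2}q,$$
*where $Z\ge0$ is a random variable with $EZ\lesssim\Gamma D\sqrt{(1+H/\psi)/T}$.*

*Proof.* Let $\bar g_t,r_t$ be the quantities at step $t$, and let $m_t=m(\mu_t)$. Under Options I and II, put
$$X_t=\langle\bar g_t,m_t-v^*\rangle+r_t(\mu_t)-r_t(v^*).$$
Under Option III, keep only the first term. Let $\bar X_t$ be the expectation of $X_t$ given the past. By Lemmas 4 and 5(c),
$$F(\mu_t)-f(v^*)+\frac\rho8\|m_t-v^*\|^2\le\bar X_t+\mathbb I(\text{Option III})\frac{2LD^2}q. \tag{6}$$
We bound $\sum_t\bar X_t$ by three nonnegative terms.

*Martingale term.* By Lemma 5, the variable $X_t-\langle\nabla f^\circ(v_0),m_t-v^*\rangle$ has conditional second moment $\lesssim\Gamma^2D^2$. The subtracted quantity is determined by the past. Hence
$$E\Big|\sum_t(\bar X_t-X_t)\Big|\lesssim\Gamma D\sqrt T.$$

*Clipping term.* Under Option III, $X_t=\ell_t(\mu_t)-\ell_t(v^*)$. Under the other options, clipping only increases scores, so
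$$X_t-\big(\ell_t(\mu_t)-\ell_t(v^*)\big)\le\Big(-\frac\lambda\eta-r_t(v^*)\Big)_+\le\frac{\eta\,(r_t(v^*)_-)^2}{4\lambda}.$$
Under Option I, Lemma 5(d) gives $r_t(v^*)_-\le|b_t(v^*)|\le|b_t^h(v^*)|+LD^2$. This has second moment $\lesssim\Gamma^2D^2/q$. Under Option II, $E\,r_t(v^*)^2\lesssim\Gamma^2D^2$. In both cases, the expected clipping cost per step is $\lesssim\eta\Gamma^2D^2/\psi$.

*Regret term.* Apply Lemma 6 with
$$\begin{aligned}
\zeta_t&=\bar g_t^h-\nabla h_{z_{t-1}}(v_0),\\
\omega_t(v)&=\langle\bar g_t^\circ-\nabla f^\circ(v_0),v-v_0\rangle+\max\{r_t(v),-\lambda/\eta\},
\end{aligned}$$
omitting the maximum under Option III. We have $E\|\zeta_t\|^2\le4\sigma^2$. Since $\psi\le q+H$, the hypothesis gives $\eta LD^2\le1$.

Under Options I and II, we can therefore take $\Lambda=\lambda+1$. Lemma 5 gives $E\,E_{\mu_t}\omega_t^2\lesssim\Gamma^2D^2/q$, and our choices satisfy $e^\lambda/q\lesssim1/\psi$. Under Option III, take $\Lambda=1$ and use $\omega_t^2\le L^2D^4\le\Gamma^2D^2/\psi$.

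Let $TZ$ be the sum of the absolute martingale term, the clipping costs, and the right side of Lemma 6. Then $\sum_t\bar X_t\le TZ$ and
$$EZ\lesssim\frac{\Gamma D}{\sqrt T}+\frac H{\eta T}+\frac{\eta\Gamma^2D^2}\psi\lesssim\Gamma D\sqrt{\frac{1+H/\psi}T}.$$
Averaging (6) and applying Jensen's inequality completes the proof. ∎

The excess risk of a $k$-sparse point can be negative. Markov's inequality therefore does not turn a good distribution $\pi$ into a good point. The reweighting in Algorithm 2 does.

**Lemma 8.** *At stage $j$, conditionally on $\pi$,*
$$P\big(f(x^{(j)})>E_\pi f+\tau_j\big)\le\frac{4\sigma^2R_j^2}{\tau_j^2T_j}.$$

*Proof.* Let $W(y)=(E_\pi\hat f+\tau_j/2-\hat f(y))_+$, so that $E_\pi W\ge\tau_j/2$. Let $e(y)=(f-\hat f)(y)-E_\pi(f-\hat f)$. If $f(y)>E_\pi f+\tau_j$, then
$$W(y)\le(e(y)-\tau_j/2)_+\le\frac{e(y)^2}{2\tau_j}.$$
Given the batch, the probability of drawing such a point is thus at most $E_\pi e^2/\tau_j^2$. By (3), the expectation of $E_\pi e^2$ is at most $\sigma^2(2R_j)^2/T_j$. ∎

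**Proof of Theorem 1.** Call stage $j$ *localized* if $\|\tilde x^{(j)}-x^*\|\le R_j$. Stage 0 is localized.

Fix a support $S\supseteq\mathrm{supp}(x^*)$ of size $k^*$. The gradient $\nabla f(x^*)$ vanishes on $S$. At a localized stage, $V_j$ therefore contains a point $v^*$ supported in $S$ with
$$\|v^*-x^*\|\le\frac{R_j}{16},\qquad f(v^*)\le f(x^*)+\frac{\tau_j}2.$$

We require three events at each stage.

1. If the stage is localized, the variable $Z$ of Lemma 7 for this $v^*$ is at most $\tau_j/4$.
2. We have $f(x^{(j)})\le E_\pi f+\tau_j$.
3. The comparison in Line 4, if made, estimates $f(x^{(j)})-f(\hat x)$ within $\tau_j$.

For the first event, use Markov's inequality and $(q+H)\kappa^2(1+H/\psi)\lesssim\kappa^3H^2$. For the second, use Lemma 8. For the third, note that $\|\tilde x^{(i+1)}-\tilde x^{(i)}\|\le R_i$ for all $i$. The compared points are then within distance $3R_j$, so (3) and Chebyshev's inequality apply.

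When $C$ is large, each event fails with probability at most $\frac1{24}(J-j+1)^{-2}$. All of them hold with probability at least $3/4$, and we assume this from now on.

Line 4 never increases $f(\hat x)$, and it ensures
$$f(\hat x)\le\min_j\{f(x^{(j)})+2\tau_j\}. \tag{7}$$
Under Option III, $2L(2R_j)^2/q\le\tau_j/4$. Under every option, a localized stage therefore satisfies
$$E_\pi f+\frac\rho8\|\tilde x^{(j+1)}-v^*\|^2\le f(x^*)+\tau_j. \tag{8}$$

If stage $J$ is reached and localized, then (7), (8) and the second event give $f(\hat x)\le f(x^*)+4\tau_J\le f(x^*)+\epsilon$.

Otherwise, some localized stage $j$ has $\|\tilde x^{(j+1)}-x^*\|>R_j/2$. Then $\|\tilde x^{(j+1)}-v^*\|>7R_j/16$, and (8) gives $E_\pi f\le f(x^*)-5\tau_j$. In this case $f(\hat x)\le f(x^*)-2\tau_j$.

The number of samples is $O(\sum_jT_j)$. The stated bound follows from $\rho R_J^2\ge16\epsilon$ and $\sum_{i\ge0}(i+1)^44^{-i}<\infty$. ∎

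**Upper bound in Theorem 3.** The case $N=1$ is trivial. Otherwise, run Algorithm 1 with $T=N-1$ and draw $\hat x$ from $\pi$. By Lemma 7, the expected excess risk is
$$O\Big(GD\sqrt{(1+\log M/q)/N}\Big).$$
If $\log M>N$, use the classical method instead. Run stochastic gradient descent on the convex hull of $V$, write its output as $m(\mu)$, and return a $\mu$-mixture. The excess risk is $O(GD/\sqrt N+GD/\sqrt q)$. ∎

## Proofs of the Lower Bounds

We construct finitely supported distributions of losses with rational probabilities. To obtain finite sums, choose a large $n$ that is a multiple of all denominators. List the losses with their exact frequencies, in uniformly random order.

Any $N$ adaptively inspected entries form a sample without replacement. This is within total variation $N^2/n$ of an i.i.d. sample. It therefore suffices to rule out success probability $2/3$ from $N$ i.i.d. losses, each revealed in full.

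We use the list form of Fano's inequality. Let $S$ be uniform over $M$ hypotheses, and suppose that $\mathrm{KL}(\mathcal D_S\|\mathcal D_0)\le\iota$ for all $S$. A list of at most $K<M$ hypotheses, computed from $N$ samples of $\mathcal D_S$, contains $S$ with probability at most
$$\frac{N\iota+\log2}{\log(M/K)}. \tag{9}$$
This follows from data processing, since the probability is at most $K/M$ when the samples come from $\mathcal D_0$.

Put $\theta=1/64$. Call a $k^*$-set $S$ *heavy* for a set $I$ if $|S\cap I|>2\theta k^*$. The next lemma is a standard random construction of an expander.

**Lemma 9.** *Let $K\ge2$ be an integer, and let $Q=\lfloor d/k^*\rfloor$ be at least $K^2$ and at least a universal constant. There is a family $\mathcal S$ of $M\ge Q$ subsets of $\{1,\dots,d\}$, each of size $k^*$, such that $\log M\gtrsim k^*\log(d/k^*)$ and:*

(a) *any $j\le K$ members cover at least $(1-\theta)jk^*$ coordinates;*

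(b) *if $|I|\le\theta Kk^*$, fewer than $K$ members are heavy for $I$.*

*Proof.* Take $k^*$ disjoint blocks of size $Q$. Form $\lfloor Q^{\theta k^*/4}\rfloor$ random sets independently, each containing one uniform element of every block.

Expose the elements of $j\le K$ given sets one at a time. Each repeats an earlier element with conditional probability at most $K/Q\le Q^{-1/2}$. The probability of more than $\theta jk^*$ repeats is thus at most $2^{jk^*}Q^{-\theta jk^*/2}$. By a union bound, (a) fails with probability at most
$$\sum_{j\ge1}(2Q^{-\theta/4})^{jk^*}<1.$$
If this family has fewer than $Q$ members, use $Q$ disjoint sets instead.

For (b), $K$ heavy members would cover fewer than $|I|+(1-2\theta)Kk^*\le(1-\theta)Kk^*$ coordinates. This contradicts (a). ∎

**Proof of Theorem 2.** Put
$$\beta=32q,\qquad \sigma_0^2=\frac{\sigma^2}{8\rho\epsilon},\qquad e_S=\frac{\mathbf 1_S}{\sqrt{k^*}},\qquad f_0(x)=\frac12\|x\|^2-\frac{\langle\mathbf 1,x\rangle}{\sqrt{k^*}}.$$
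Apply Lemma 9 with $K=C_1q^2$, where $C_1$ is a large universal integer. Its hypotheses hold when $c_0$ is small enough.

For each $S\in\mathcal S$ we construct a loss distribution $\mathcal D_S$ with gradient variance at most $\sigma_0^2$. Its mean $f^S$ will have the following properties.

- **(P1)** The function $f^S$ is $\frac12$-strongly convex and $(\beta+2)$-smooth. Also $f^S\ge f_0$ and $f^S(0)=0$.
- **(P2)** We have $f^S(e_S)\le-7/16$.
- **(P3)** If $x$ is $k$-sparse and $S$ is not heavy for $I=\{i:x_i>0\}$, then $f^S(x)\ge-1/8$.

Rescale each loss to $4\epsilon f_z(x\sqrt{\rho/(2\epsilon)})$. The mean becomes $\rho$-strongly convex, with smoothness $2\rho(\beta+2)\le L$. The variance becomes at most $\sigma^2$. By (P1), the best $k^*$-sparse point has norm at most 2 before rescaling, and hence at most $R$ afterwards. So Assumption 1 holds, and accuracy $\epsilon$ corresponds to accuracy $1/4$ before rescaling.

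By (P2) and (P3), the hidden set $S$ must be heavy for the positive support of a successful output. Since $k\le2qk^*\le\theta Kk^*$, this gives a list of fewer than $K\le\sqrt M$ candidates. By (9),
$$N\gtrsim\frac{k^*\log(d/k^*)}\iota. \tag{10}$$
It remains to construct the distributions and bound $\iota$.

**Convex losses.** For a subfamily $A\subseteq\mathcal S$, define
$$P_A(x)=\max\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2\beta}:\ \|u\|^2\le8q,\ \ \langle u,e_{S'}\rangle\le4\theta\ \text{ for all }S'\in A\Big\}.$$
This function is convex, nonnegative and $\beta$-smooth. It vanishes at 0 and satisfies $\|\nabla P_A\|^2\le8q$.

Let $p=1/\lfloor\sigma_0^2/(8q)\rfloor$. With probability $1-p$, the loss is $f_0$. Otherwise it is $f_0+P_A/p$ for a random $A$. Under $\mathcal D_0$, each member belongs to $A$ independently with probability $1/2$. The distribution $\mathcal D_S$ is the same, except that $S$ always belongs to $A$.

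The gradient variance is at most $8q/p\le\sigma_0^2$, and we may take
$$\iota=p\log2\lesssim q/\sigma_0^2.$$
The mean is $f^S=f_0+E_AP_A$, so (P1) holds. Since $P_A(e_S)\le4\theta$, so does (P2).

For (P3), let $\mathcal H$ be the family of members that are heavy for $I$. Then $S\notin\mathcal H$ and $|\mathcal H|<K$. By Lemma 9(a) and the fractional form of Hall's theorem, there are weights $\alpha_{S',i}\ge0$, for $S'\in\mathcal H$, that vanish unless $i\in S'$ and satisfy
$$\sum_{i}\alpha_{S',i}=(1-\theta)k^*,\qquad\sum_{S'\in\mathcal H}\alpha_{S',i}\le1.$$
Define
$$u_i=\frac{2\,\mathbb I(i\in I)}{\sqrt{k^*}}\Big(1-\sum_{S'\in\mathcal H\cap A}\alpha_{S',i}\Big).$$
We have $\|u\|^2\le4k/k^*\le8q$. Also, $\langle u,e_{S'}\rangle$ is at most $4\theta$ for $S'\notin\mathcal H$ and at most $2\theta$ for $S'\in\mathcal H\cap A$. So $u$ is feasible.

Each heavy member lies in $A$ with probability $1/2$, so $E_Au_i\ge1/\sqrt{k^*}$ on $I$. Hence
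$$E_AP_A(x)\ge\frac{\langle\mathbf 1,x\rangle}{\sqrt{k^*}}-\frac18,$$
which proves (P3). Now (10) gives the bound on $N_{\rm cvx}$.

**General losses.** Define
$$W_0(x)=\max\Big\{\langle u,x\rangle-\frac{\|u\|^2}{2\beta}:\ u\in[0,1/\sqrt{k^*}]^d\Big\}.$$
Define $W_S$ in the same way, with the additional constraint $\langle u,e_S\rangle\le4\theta$. Both functions are convex, nonnegative and $\beta$-smooth. Their gradients are the projections of $\beta x$ onto the respective feasible sets, and these agree outside $S$. The difference $\Delta_S=W_0-W_S$ therefore satisfies
$$\|\nabla\Delta_S(x)\|\le1,\qquad0\le\Delta_S(x)\le\|x\|.$$
Both $\Delta_S(x)$ and its gradient vanish unless $\langle\nabla W_0(x),e_S\rangle>4\theta$.

Fix a smooth radial cutoff $\chi_0$ with values in $[0,1]$, equal to 1 on the unit ball and to 0 outside the ball of radius 2. Let $\chi(x)=\chi_0(x/R_1)$, and put
$$f^S=f_0+W_0-\chi\Delta_S.$$
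This function has a Lipschitz gradient. Almost everywhere, its Hessian is
$$\mathrm{Id}+(1-\chi)\nabla^2W_0+\chi\nabla^2W_S-\big(\nabla\chi\nabla\Delta_S^\top+\nabla\Delta_S\nabla\chi^\top+\Delta_S\nabla^2\chi\big).$$
The last bracket has norm $O(1/R_1)$. Taking $R_1$ to be a large universal constant gives (P1).

Since $\chi(e_S)=1$ and $W_S(e_S)\le4\theta$, we get (P2). For (P3), use $f^S\ge f_0+W_S$ and the feasible vector $u=\mathbf 1_I/\sqrt{k^*}$.

We next show that, at each $x$, fewer than $K$ of the gradients $\nabla(\chi\Delta_{S'})(x)$ are nonzero. We may assume $\|x\|\le2R_1$. Let $u=\nabla W_0(x)$, so that $\|u\|\le2\beta R_1$. For large $C_1$, the set $I'=\{i:u_i\ge2\theta/\sqrt{k^*}\}$ satisfies
$$|I'|\le\beta^2R_1^2k^*/\theta^2\le\theta Kk^*.$$
Every $S'$ with $\langle u,e_{S'}\rangle>4\theta$ is heavy for $I'$, so the claim follows from Lemma 9(b). Each nonzero gradient has norm $O(1)$.

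A sample is now a vector $z=(z_{S'})_{S'\in\mathcal S}$ of independent Bernoulli variables. Under $\mathcal D_0$, all have mean $p/K$. Under $\mathcal D_S$, the variable $z_S$ has mean $p$ instead. The loss is
$$f_z=f_0+W_0-\sum_{S'\in\mathcal S}\frac{z_{S'}-p/K}{p-p/K}\,\chi\Delta_{S'}.$$
Its mean under $\mathcal D_S$ is $f^S$. By the claim, its gradient variance is
$$O\big((p+K\cdot p/K)/p^2\big)=O(1/p).$$
We can therefore take a rational $p=\Theta(1/\sigma_0^2)$, with $p\le1/2$ when $c_0$ is small. We may then take
$$\iota=p\log K\lesssim\frac{\log q}{\sigma_0^2},$$
and (10) gives the bound on $N_{\rm gen}$.

**The dimension-free term.** This is the usual two-point argument. Let $f_z(x)=\frac\rho2\|x\|^2-zx_1$. Here $z\in\{-\sigma,\sigma\}$ has mean $\pm\delta$, where $\delta\in[2\sqrt{\rho\epsilon},3\sqrt{\rho\epsilon}]$ and $\delta/\sigma$ is rational. An $\epsilon$-optimal point reveals the sign of the mean. This requires $\Omega(\sigma^2/\delta^2)$ samples. ∎

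**Lower bound in Theorem 3.** The term $GD/\sqrt N$ follows from the two-point argument with linear losses on a segment of length $D$. It dominates the other term when $M<4$, so assume $M\ge4$.

After rescaling, let $V$ be the standard basis of $\mathbb R^M$. For $z\in\{0,1\}^M$, put
$$f_z(x)=\frac G{\sqrt q}\max_{|I|\le q}\sum_{i\in I}z_i|x_i|.$$
This loss is convex and $G$-Lipschitz. On every admissible output it equals $G\langle z,x\rangle/\sqrt q$.

Let the $z_i$ be independent with mean $1/2$, except that a uniformly random index $i^*$ has mean $1/2-\delta$. Take $\delta$ to be a small multiple of $\min\{1,\sqrt{\log M/N}\}$. The excess risk is $G\delta(1-\hat x_{i^*})/\sqrt q$.

View $\hat x$ as a randomized guess of $i^*$. Then (9), with $K=1$ and $\iota=O(\delta^2)$, gives $E\hat x_{i^*}\le3/4$. The expected excess risk is thus at least $G\delta/(4\sqrt q)$. ∎

## Conclusion

Under Assumption 1, in high dimension and at high precision, we have determined how the number of samples depends on the sparsity budget $k\ge2k^*$, outside a constant-factor window around $\kappa k^*$. Below that window, the cost of searching over supports is divided by $k/k^*$ for convex losses and by $\log(k/k^*)$ for general losses. Above it, this cost disappears from the leading term.

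Our results do not locate the transition exactly or give matching bounds for budgets below $2k^*$. We have also not optimized the lower-order term in Theorem 1.
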